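\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\nG}{\nabla_\Gamma}
\newcommand{\Sp}{\mathbb S^{n-1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Well-posed tracking in the energy norm]{Well-posed tracking in the energy norm for Bernoulli free boundary problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shape functionals that track the Dirichlet or Neumann data of the Bernoulli problem in the energy norm are regarded as ill-posed, and the known remedy is a norm that is stronger by half an order. We ask whether the fault lies with the norm or with the way the Bernoulli condition is written. We work near a smooth, star-shaped, nondegenerate solution in dimension $n\ge2$. Let $q$ be the flux and $g$ its prescribed value. Among the misfits $gF(q/g)$ with $F(1)=0$ and $F'(1)=1$, tracking in $H^{-1/2}$ is well-posed if and only if $F(\mu)=\mu\log\mu$ near $1$. Among the state equations that prescribe $|\nabla u|/g$ as a function of the angle between $\nabla u$ and the normal, which include the Neumann problem, tracking Dirichlet data in $H^{1/2}$ is well-posed precisely for $|\nabla u|=g$. For this state the $H^s$ norm of the Dirichlet data is equivalent to the $H^s$ error of the free boundary, for $0\le s\le1$, on a whole $C^1$ neighborhood of the solution. For the Neumann state this fails for every $s<1$.
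\end{abstract}
\maketitle

\section{Introduction}

The exterior Bernoulli problem asks for a domain $\Omega\subset\mathbb R^n$, $n\ge 2$, with a given inner boundary $\Sigma$ and a free outer boundary $\Gamma$, on which one can solve
\begin{equation*}
(\mathbf P)\quad
\begin{cases}
-\Delta u=f &\text{in }\Omega,\\
-\dn u=g,\ u=0&\text{on }\Gamma,\\
u=h&\text{on }\Sigma .
\end{cases}
\end{equation*}
Here $\bn$ is the outer unit normal, $\Sigma$ is a smooth closed connected hypersurface around the origin, $f,g\in C^\infty(\mathbb R^n)$, $g>0$ and $h\in C^\infty(\Sigma)$. We consider star-shaped boundaries
\[
\Gamma=\Gamma_r=\{r(\hat x)\hat x:\ \hat x\in\Sp\},\qquad r\in X:=C^{3,\alpha}(\Sp),\quad 0<\alpha<1.
\]
Throughout we assume that $(\mathbf P)$ has a solution $(\Omega^*,u^*)$ whose free boundary $\Gamma^*$ is given by some $r^*\in C^\infty(\Sp)$.

Shape optimization methods impose one of the two conditions on $\Gamma$ and minimize the misfit in the other. Let $u_D$ and $u_N$ be the states obtained by keeping only $u=0$ and only $-\dn u=g$, respectively, and put $q=-\dn u_D$. Eppler and Harbrecht \cite{EH1,EH2,EH3,EH4} analyzed
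\begin{gather*}
J_1=\frac12\int_\Gamma(q-g)^2d\sigma,\qquad J_2=\frac12\int_\Gamma u_N^2\,d\sigma,\\
J_3=\int_\Omega\big(|\nabla u_D|^2-2fu_D+g^2\big)dx,\qquad J_4=\int_\Omega|\nabla(u_N-u_D)|^2dx .
\end{gather*}
A functional is called well-posed if its shape Hessian is continuous near $r^*$ and coercive at $r^*$ in one and the same space $H^s$ (Definition \ref{def:wp}). The convergence theory of Ritz--Galerkin methods in \cite{EHS} rests on this property; see also \cite{DL}. Under a sign condition, $J_1$ is well-posed with $s=1$. The energy $J_3$, which is not a misfit, is well-posed with $s=1/2$. The Hessians of $J_2$ and of the Kohn--Vogelius functional $J_4$ are continuous in $H^1$ but coercive only in $L^2$ and $H^{1/2}$, and these functionals are called algebraically ill-posed. Robin conditions have also been used to build states and update rules \cite{Ti,HM,RA}. The complex Robin formulation of \cite{Ra} is again algebraically ill-posed.

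Gong and Liu \cite{GL} studied the energy norm functionals
\[
\widetilde J=\tfrac12\|u_N\|_{H^{1/2}(\Gamma)}^2,\qquad \breve J=\tfrac12\|q-g\|^2_{H^{-1/2}(\Gamma)}.
\]
They found the same gap as for $J_4$, whereas tracking $u_N$ in a norm equivalent to that of $H^1(\Gamma)$ is well-posed. They concluded that the energy norm is too weak by half an order.

This conclusion concerns one way of writing the Bernoulli condition. There are many others, which have the same solutions and the same linearization. \emph{Does any of them make tracking in the energy norm well-posed, and if so, which?} We answer this question for two families.

For the Neumann data, let $F$ be smooth near $1$ with $F(1)=0$ and $F'(1)=1$, and consider
\begin{equation}\label{JF}
\breve J_F(r)=\frac12\int_\Omega|\nabla z|^2dx\quad\text{subject to}\quad
\begin{cases}
-\Delta z=0&\text{in }\Omega,\\
\dn z=gF(q/g)&\text{on }\Gamma,\\
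z=0&\text{on }\Sigma.
\end{cases}
\end{equation}
For the Dirichlet data, let $\psi$ be smooth and even near $0$ with $\psi(0)=0$. Denote by $\theta$ the angle between $-\nabla u$ and $\bn$, and consider
\begin{equation}\label{Jpsi}
\widetilde J_\psi(r)=\frac12\int_\Omega|\nabla w|^2dx,\quad w=u-u_D,\quad\text{subject to}\quad
\begin{cases}
-\Delta u=f&\text{in }\Omega,\\
|\nabla u|=g\exp\psi(\theta)&\text{on }\Gamma,\\
u=h&\text{on }\Sigma,
\end{cases}
\end{equation}
where $u$ is the solution close to $u^*$. The function $w$ is harmonic, equals $u$ on $\Gamma$ and vanishes on $\Sigma$. Thus \eqref{JF} tracks $gF(q/g)$ in $H^{-1/2}(\Gamma)$ and \eqref{Jpsi} tracks $u$ in $H^{1/2}(\Gamma)$, with exactly the norms of \cite{GL}. Near $r^*$ both functionals vanish only at solutions of $(\mathbf P)$. The choices $F(\mu)=\mu-1$ and $\psi=-\log\cos\theta$ give $\breve J$ and $\widetilde J$. In that case $z=w=u_N-u_D$, so in fact $\breve J=\widetilde J=J_4/2$.

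Assume that $\Omega^*$ is nondegenerate (Definition \ref{def:nd}), which is implied by the sign condition of \cite{EH1,GL}. We prove the following.
\begin{itemize}
\item Each family has exactly one well-posed member, as a germ. These are $F(\mu)=\mu\log\mu$, that is, the misfit $q\log(q/g)$, and $\psi=0$, that is, the state condition $|\nabla u|=g$ (Theorems \ref{thm:N} and \ref{thm:D}).
\item For the state with $|\nabla u|=g$ we have $\|u\|_{H^s(\Gamma)}\approx\|r-r^*\|_{H^s}$ for $0\le s\le1$, uniformly on a $C^1$ neighborhood of $r^*$. Hence even tracking Dirichlet data in $L^2$ gives quasi-optimal approximations there (Theorem \ref{thm:err} and Corollary \ref{cor:cea}).
\item For the Neumann state and $s<1$, every $C^1$ neighborhood contains a minimizing sequence that converges to a wrong domain (Theorem \ref{thm:false}).
\end{itemize}
To our knowledge, these are the first tracking functionals for $(\mathbf P)$ shown to be well-posed in the energy norm.

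Several ingredients come from other subjects. The integral of $q\log q$ over a perturbed hyperplane has no second order term, a fact that appears in Wolff's work on harmonic measure \cite{Wo,LVV}. The condition $|\nabla u|=g$ on a given surface is the Backus problem of geophysics \cite{Ba}. The $W^{2,m}$ theory of oblique derivative problems in domains with small Lipschitz constant is due to Dong and Li \cite{DoLi}. The effect of an oscillating boundary on Neumann data is classical in homogenization \cite{CFP}.

The paper is organized as follows. Section 2 fixes the notation and the notion of well-posedness. In Section 3 we compute the shape Hessians at non-optimal domains and classify the well-posed functionals. Section 4 contains the error estimates. Section 5 explains the origin of the two exceptional choices and summarizes the results.

\section{Preliminaries}

\subsection{Domains, states and shape derivatives}
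We identify functions on $\Gamma_r$ with functions on $\Sp$ and take their Sobolev norms there. Let $e=\hat x=x/|x|$. Fix a smooth compactly supported function $\chi$ that equals $1$ near $\Gamma^*$ and vanishes near and inside $\Sigma$. If $\|r-r^*\|_{C^1}$ is small, then
\[
T_r(x)=x+\chi(x)\,(r-r^*)(\hat x)\,\hat x
\]
is a diffeomorphism of $\mathbb R^n$ that maps $\Omega^*$ onto $\Omega=\Omega_r$. Objects on different domains are compared after pulling them back by $T_r$.

In Sections 2 and 3, $r$ lies in a sufficiently small neighborhood of $r^*$ in $X$. The Dirichlet-to-Neumann map is $\Lambda_r\phi=\dn y$, where $y$ is harmonic in $\Omega$ with $y=\phi$ on $\Gamma$ and $y=0$ on $\Sigma$. The coefficients of the pulled back Laplacian, in divergence form, depend smoothly on $r$ in $C^{2,\alpha}$. Since inversion of operators is continuous, the Dirichlet and Neumann solution operators are continuous in $r$ in operator norm. In particular this holds for $\Lambda_r:H^{1/2}\to H^{-1/2}$ and $\Lambda_r:C^{2,\alpha}\to C^{1,\alpha}$.

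We write the boundary condition in \eqref{Jpsi} as
\begin{equation}\label{B}
B(\nabla u,\bn)=\log g,\qquad B(P,N):=\log|P|-\psi\big(\angle(-P,N)\big).
\end{equation}
The function $B$ is homogeneous of degree $0$ in $N$. It is smooth for small angles because $\psi$ is even. At $(\nabla u^*,\bn)$ on $\Gamma^*$ its partial gradients are
\begin{equation}\label{Bstar}
B_P=-\bn/g,\qquad B_N=0 .
\end{equation}

\begin{Lemma}
The state equation in \eqref{Jpsi} has a unique solution with $u\circ T_r$ near $u^*$ in $C^{3,\alpha}(\overline{\Omega^*})$. For $y\in\{u_D,z,u\}$, the map $r\mapsto y\circ T_r\in C^{3,\alpha}(\overline{\Omega^*})$ is smooth.
\end{Lemma}
\begin{proof}
The pulled back equations are smooth maps between H\"older spaces. By \eqref{Bstar}, their linearizations in the state at $r^*$ are Laplace problems with a Dirichlet condition on $\Sigma$ and a Dirichlet or Neumann condition on $\Gamma^*$. These are isomorphisms by Schauder theory, so the implicit function theorem applies.
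\end{proof}

Fix $v\in X$. Along $r+tv$ we write $\Omega_t,\Gamma_t$ for the domains and boundaries. A point $x\in\Gamma$ moves to $x_t=x+tV$, where
\[
V=ve=\nu(\bn+\bk),\qquad \nu:=v\,e\cdot\bn,
\]
and $\bk$ is a tangent field independent of $v$. A dot denotes the derivative at $t=0$ of a quantity evaluated at $x_t$. A prime on a state denotes the derivative at $t=0$ for fixed $x$.

By applying an extension operator to the pull-back, we may regard each state $y$ as a $C^3$ function of $(t,x)$. Then $y'\in C^2(\overline\Omega)$ and $y''\in C^1(\overline\Omega)$ are harmonic and vanish on $\Sigma$. For $y$ and for the components of $\nabla y$ we have
\begin{equation}\label{chain}
\dot y=y'+v\partial_ey,\qquad \ddot y=y''+2v\partial_ey'+v^2\partial_e^2y .
\end{equation}
If $\Phi$ and $\partial_t\Phi$ are $C^1$ in $(t,x)$, polar coordinates give
\begin{equation}\label{vol}
\frac{d^2}{dt^2}\Big|_{t=0}\int_{\Omega_t}\Phi\,dx=\int_\Omega\Phi''dx+\int_\Gamma\Big(2\Phi'+v\partial_e\Phi+\frac{n-1}{|x|}v\Phi\Big)\nu\,d\sigma .
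\end{equation}

The letter $b$ stands for any scalar, vector or matrix coefficient that is independent of $v$ and depends continuously on $r$ in the $C^1$ norm. The letter $c$ is used in the same way for the $C^0$ norm.

\begin{Lemma}\label{lem:geo}
Let $N_t$ be the normal of $\Gamma_t$ at $x_t$, normalized by $N_t\cdot\bn=1$, and let $j_t$ be the surface Jacobian of $x\mapsto x_t$. Then
\begin{align*}
\dot N=\dot\bn&=-\nG\nu+bv,& \ddot N&=2(\bk\cdot\nG\nu)\nG\nu+v(b\nG v+bv),\\
\dot j&=\dv_\Gamma V,& \ddot j&=|\nG\nu|^2+v(b\cdot\nG v+bv).
\end{align*}
\end{Lemma}
\begin{proof}
For a tangent vector $\tau$ we have $\partial_\tau V=(\partial_\tau\nu)(\bn+\bk)+\nu\,\partial_\tau(\bn+\bk)$. The first line follows by differentiating $N_t\cdot\tau=-tN_t\cdot\partial_\tau V$ in $t$. In an orthonormal tangent frame, the variation formulas for the area element \cite[\S9]{Si} read $\dot j=\dv_\Gamma V$ and
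\[
\ddot j=\sum_i(\bn\cdot\partial_{\tau_i}V)^2+(\dv_\Gamma V)^2-\sum_{i,l}(\tau_i\cdot\partial_{\tau_l}V)(\tau_l\cdot\partial_{\tau_i}V).
\]
The contributions $(\bk\cdot\nG\nu)^2$ of the last two terms cancel.
\end{proof}

We also use Rellich's identity. Let $Y$ be a $C^1$ vector field vanishing near $\Sigma$, and let $y$ belong to $H^2(\Omega)$ or be harmonic and in $C^1(\overline\Omega)$. Then
\begin{equation}\label{rellich}
\int_\Gamma\big(2\dn y\,Y\!\cdot\!\nabla y-|\nabla y|^2\,Y\!\cdot\bn\big)d\sigma
=\int_\Omega\big(2DY\nabla y\cdot\nabla y-|\nabla y|^2\dv Y+2\Delta y\,Y\!\cdot\!\nabla y\big)dx .
\end{equation}

\subsection{Well-posedness and nondegeneracy}
The following conditions are those of \cite{EHS} and \cite[Section 2.2]{GL}.

\begin{Definition}\label{def:wp}
A functional $J$ is \emph{well-posed} at $r^*$ if, for some $s$:
\begin{itemize}
\item[(A1)] $dJ(r^*)=0$;
\item[(A2)] $d^2J(r)$ is a bounded bilinear form on $H^s$ for every $r$ near $r^*$ in $X$;
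\item[(A3)] $d^2J(r^*)[v,v]\gtrsim\|v\|_{H^s}^2$ for all $v\in X$;
\item[(A4)] $d^2J(r)\to d^2J(r^*)$ in the norm of bilinear forms on $H^s$ as $r\to r^*$ in $X$.
\end{itemize}
\end{Definition}

Let $\mathcal H=\dv_\Gamma\bn$. On $\Gamma^*$ we have $\dn^2u^*=\mathcal Hg-f$, and therefore
\begin{equation}\label{A}
\dn\big(g-|\nabla u^*|\big)=gA,\qquad A:=\mathcal H+\frac{\dn g-f}{g}.
\end{equation}

\begin{Definition}[cf.\ \cite{HO}]\label{def:nd}
The solution $\Omega^*$ is \emph{nondegenerate} if $y=0$ is the only harmonic function in $\Omega^*$ with $y=0$ on $\Sigma$ and $\dn y+Ay=0$ on $\Gamma^*$.
\end{Definition}

By Green's formula this holds under the sign condition $A\ge0$. An example is $f=0$ with $g$ constant and $\Gamma^*$ convex. We put
\[
\Lambda=\Lambda_{r^*},\qquad Sv=(\Lambda+A)(g\nu).
\]
The operator $S$ is Fredholm of index zero from $H^{1/2}$ to $H^{-1/2}$ and from $C^{3,\alpha}$ to $C^{2,\alpha}$, and $v$ is smooth whenever $Sv$ is. It is invertible exactly when $\Omega^*$ is nondegenerate.

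\section{Shape calculus}

All members of our two families will turn out to have the same Hessian at $r^*$. What separates them is the Hessian at nearby domains, which we compute modulo forms that are continuous on $H^{1/2}$.

\subsection{Several lemmas}
We use three notions. In each of them the extension is required to depend continuously on $r$ in operator norm.
\begin{itemize}
\item A function on $\Gamma$ that is linear in $v\in X$ has \emph{order} $i\in\{0,1\}$ if it extends to a bounded operator $H^{1/2}\to H^{1/2-i}$.
\item A harmonic function $y\in C^1(\overline\Omega)$ that is linear in $v$ and vanishes on $\Sigma$ is \emph{admissible} if $v\mapsto y\circ T_r$ extends to a bounded operator $H^{1/2}\to H^1(\Omega^*)$.
\item A quadratic form in $v$ is \emph{regular} if it extends to a bounded form on $H^{1/2}$. We write $\equiv$ for equality modulo regular forms.
\end{itemize}
Thus $d^2J\equiv0$ implies (A2) and (A4) with $s=1/2$. Multiplication by $C^1$ functions is bounded on $H^{\pm1/2}$. Hence, if $R_0v$ has order $0$ and $R_1v$ has order $0$ or $1$, then
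\begin{equation}\label{reg}
\int_\Gamma b\,(R_0v)(R_1v)\,d\sigma\equiv0,\qquad \int_\Gamma c\,v^2d\sigma\equiv0 .
\end{equation}

\begin{Lemma}\label{lem:adm}
Let $y\in C^1(\overline\Omega)$ be harmonic, linear in $v$ and zero on $\Sigma$. If $y|_\Gamma$ has order $0$ or $\dn y$ has order $1$, then $y$ is admissible. If $y$ is admissible, then $\nabla y|_\Gamma$ has order $1$ and
\begin{equation}\label{rel}
\int_\Omega|\nabla y|^2dx\equiv0,\qquad\int_\Gamma b\big((\dn y)^2-|\nG y|^2\big)d\sigma\equiv0 .
\end{equation}
\end{Lemma}
\begin{proof}
The first claim is the continuity of the solution operators. If $y$ is admissible, its trace has order $0$, so $\nG y$ and $\dn y=\Lambda_ry$ have order $1$. The first relation in \eqref{rel} follows by changing variables. For the second, extend $b\bn$ constantly along rays and take $Y=\chi b\bn$ in \eqref{rellich}.
\end{proof}

\begin{Lemma}\label{lem:dir}
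The function $u_D'$ is admissible, and on $\Gamma$
\begin{equation}\label{qdot}
u_D'=q\nu,\qquad \dot q=-\dn u_D'+v\,\partial_e|\nabla u_D| .
\end{equation}
If $\phi\in C^{2,\alpha}(\Gamma)$ is independent of $v$ and depends continuously on $r$, then
\begin{equation}\label{three}
\int_\Gamma b\,u_D''\,d\sigma\equiv0,\qquad
\int_\Gamma b\,\dot q^2d\sigma\equiv\int_\Gamma b\,q^2|\nG\nu|^2d\sigma,\qquad
\int_\Gamma\phi\,(\ddot q+2\dot q\,\dot j+q\,\ddot j)\,d\sigma\equiv0 .
\end{equation}
\end{Lemma}
\begin{proof}
We differentiate $u_D=0$ and $q=|\nabla u_D|$ at $x_t$ by \eqref{chain}. This gives \eqref{qdot}, hence admissibility, and also $u_D''=-2v\partial_eu_D'+bv^2$. The first relation in \eqref{three} follows from \eqref{reg}. The second follows from \eqref{qdot}, \eqref{reg} and \eqref{rel}.

For the third, extend $\phi$ constantly along rays and multiply it by $\chi$. Then
\[
\int_\Gamma\phi\,q_t(x_t)j_t\,d\sigma=\int_{\Omega_t}\big(f\phi-\nabla\phi\cdot\nabla u_D\big)dx .
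\]
By \eqref{vol} and \eqref{reg}, the second derivative of the right side agrees, modulo regular forms, with
\[
-\int_\Omega\nabla\phi\cdot\nabla u_D''\,dx=-\int_\Gamma\phi\,\dn u_D''\,d\sigma=-\int_\Gamma u_D''\,\Lambda_r\phi\,d\sigma .
\]
This is regular by the first relation, since $\Lambda_r\phi\in C^{1,\alpha}$.
\end{proof}

\subsection{Shape Hessian}
We begin at the optimal domain, where the Hessian is the one found for $\breve J$ and $\widetilde J$ in \cite{GL}; see also \cite{EH4}.

\begin{Lemma}\label{lem:opt}
At $r^*$ we have $z'=w'=-\Lambda^{-1}Sv$ on $\Gamma^*$. For $J=\breve J_F$ or $J=\widetilde J_\psi$, condition {\rm(A1)} holds and
\[
d^2J(r^*)[v,v]=\langle Sv,\Lambda^{-1}Sv\rangle\approx\|Sv\|^2_{H^{-1/2}} .
\]
Consequently, $J$ is well-posed if and only if $\Omega^*$ is nondegenerate and {\rm(A2)} and {\rm(A4)} hold with $s=1/2$.
\end{Lemma}
\begin{proof}
The function $g-|\nabla u^*|$ vanishes on $\Gamma^*$, so \eqref{A} gives $v\partial_e(g-|\nabla u^*|)=gA\nu$. Since $z=0$ at $r^*$, \eqref{qdot} yields
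\begin{equation}\label{lin}
\dn z'=\dot q-\dot g=-Sv .
\end{equation}
Differentiating \eqref{B} and using \eqref{Bstar}, we get $\dn u'=-gA\nu$, and hence $\dn w'=-Sv$. As $z=w=0$ at $r^*$, the first derivatives of both functionals vanish. By \eqref{vol}, their Hessians are $\int_{\Omega^*}|\nabla z'|^2dx=\int_{\Omega^*}|\nabla w'|^2dx$.

If (A3) holds for some $s$, then $S$ is injective and $\Omega^*$ is nondegenerate. If $\Omega^*$ is nondegenerate, the Hessian at $r^*$ is equivalent to $\|v\|_{H^{1/2}}^2$. It is then both bounded and coercive on $H^s$ exactly for $s=1/2$.
\end{proof}

\begin{Theorem}\label{thm:hessN}
Let $\mathcal LF(\mu)=\mu^2F''(\mu)-\mu F'(\mu)+F(\mu)$. Then
\[
d^2\breve J_F(r)[v,v]\equiv\int_\Gamma g\,z\,\mathcal LF(q/g)\,|\nG\nu|^2d\sigma .
\]
\end{Theorem}
\begin{proof}
Let $Z$ be a $C^3$ extension of $z$, independent of $t$, and put $\rho_t=gF(q_t/g)$. Green's formula gives $\int_{\Omega_t}\nabla z_t\cdot\nabla Z\,dx=\int_{\Gamma_t}\rho_tZ\,d\sigma$. Therefore
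\[
\breve J_F(r+tv)=\frac12\int_{\Omega_t}|\nabla(z_t-Z)|^2dx-\frac12\int_{\Omega_t}|\nabla Z|^2dx+\int_{\Gamma_t}\rho_tZ\,d\sigma .
\]
By \eqref{vol}, the second derivatives of the first two terms are $\int_\Omega|\nabla z'|^2dx$ and $\int_\Gamma cv^2d\sigma$. Both are regular, because
\[
\dn z'=\dot\rho-v\,\bn\cdot\partial_e\nabla z-\nabla z\cdot\dot\bn
\]
has order $1$ by Lemmas \ref{lem:geo} and \ref{lem:dir}.

The third term is $\int_\Gamma G(x_t,q_t(x_t))j_t\,d\sigma$ with $G(x,q)=Z(x)g(x)F(q/g(x))$. In its second derivative, the terms containing an $x$-derivative of $G$ are
\[
v^2\partial_e^2G+2v\,\partial_eG_q\,\dot q+2v\,\partial_eG\,\dot j ,
\]
and their integrals are regular by \eqref{reg}. The remaining terms can be written as
\[
(G-qG_q)\,\ddot j+G_q\,(\ddot q+2\dot q\,\dot j+q\,\ddot j)+G_{qq}\,\dot q^2 .
\]
We apply Lemma \ref{lem:geo} and \eqref{three} with $\phi=G_q=zF'(q/g)\in C^{2,\alpha}$. The result is
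\[
d^2\breve J_F(r)[v,v]\equiv\int_\Gamma(G-qG_q+q^2G_{qq})\,|\nG\nu|^2d\sigma,
\]
and the bracket equals $gz\,\mathcal LF(q/g)$.
\end{proof}

For $\widetilde J_\psi$ we need an adjoint state. From now on the derivatives of $B$ are evaluated at $(\nabla u,\bn)$, and $B_P^\top$ is the tangential part of $B_P$. Define
\[
L_r\phi=(B_P\cdot\bn)\Lambda_r\phi+B_P\cdot\nG\phi,\qquad
L_r^*p=\Lambda_r\big((B_P\cdot\bn)p\big)-\dv_\Gamma(pB_P^\top).
\]
At $r^*$ these operators are $-g^{-1}\Lambda\phi$ and $-\Lambda(p/g)$. Hence $L_r:H^{1/2}\to H^{-1/2}$ and $L_r^*:C^{2,\alpha}\to C^{1,\alpha}$ have inverses that depend continuously on $r$. Let $p\in C^{2,\alpha}(\Gamma)$ solve
\begin{equation}\label{adj}
L_r^*p=\dn w .
\end{equation}
Differentiating \eqref{B} once gives
\begin{equation}\label{first}
L_ru'=B_P\cdot\nabla u'=B_N\cdot\nG\nu+bv\quad\text{on }\Gamma,
\end{equation}
so $u'$ and $w'$ are admissible.

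\begin{Theorem}\label{thm:hessD}
We have $d^2\widetilde J_\psi(r)[v,v]\equiv-\int_\Gamma p\,Q(\nabla u',\nG\nu)\,d\sigma$, where
\[
Q(W,\xi)=2(B_P\cdot\bn)(W\cdot\xi)-2(B_P\cdot\xi)(W\cdot\bn)+\frac{d^2}{dt^2}\Big|_{t=0}B(\nabla u+tW,\bn-t\xi).
\]
\end{Theorem}
\begin{proof}
By \eqref{vol}, \eqref{reg} and Lemma \ref{lem:adm},
\[
d^2\widetilde J_\psi(r)[v,v]\equiv\int_\Omega\nabla w\cdot\nabla w''dx=\int_\Gamma(u''-u_D'')\,\dn w\,d\sigma\equiv\int_\Gamma p\,B_P\cdot\nabla u''d\sigma .
\]
The last step uses \eqref{three} and \eqref{adj}. We now differentiate $B(\nabla u_t(x_t),N_t)=\log g(x_t)$ twice:
\[
-B_P\cdot\nabla u''=2v\,B_P\cdot\partial_e\nabla u'+B_N\cdot\ddot N+D^2B\big[(\nabla u'+bv,\,-\nG\nu+bv)\big]^2+cv^2 .
\]
By \eqref{reg}, the terms $bv$ and $cv^2$ may be dropped after integration against $p$. The term with $D^2B$ then gives the last term of $Q$.

Since $u'$ is harmonic, $\bn\cdot\nabla^2u'\,\bn=-\dv_\Gamma(\nabla u')$, and so
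\[
v\,B_P\cdot\partial_e\nabla u'=\nu\Big(-(B_P\cdot\bn)\dv_\Gamma(\nabla u')+\bn\cdot\partial_{B_P^\top}\nabla u'+B_P\cdot\partial_{\bk}\nabla u'\Big).
\]
Only tangential derivatives of $\nabla u'$ occur here, and we integrate them by parts. The coefficients $p$, $B_P$, $\bn$, $\bk$ belong to $C^{2,\alpha}$, so all terms in which $\nu$ is not differentiated are regular. Hence
\[
\int_\Gamma p\,v\,B_P\cdot\partial_e\nabla u'\,d\sigma\equiv\int_\Gamma p\Big((B_P\cdot\bn)\nabla u'\cdot\nG\nu-(B_P\cdot\nG\nu)\dn u'-(\bk\cdot\nG\nu)B_P\cdot\nabla u'\Big)d\sigma .
\]
By \eqref{first} and Lemma \ref{lem:geo}, twice the last term cancels $\int_\Gamma p\,B_N\cdot\ddot N\,d\sigma$ modulo regular forms. This proves the formula.
\end{proof}

\subsection{The well-posed functionals}
We can now prove the main results of this section.

\begin{Theorem}\label{thm:N}
The functional $\breve J_F$ is well-posed at $r^*$ if and only if $\Omega^*$ is nondegenerate and $F(\mu)=\mu\log\mu$ near $\mu=1$. In that case $s=1/2$.
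\end{Theorem}
\begin{proof}
By Lemma \ref{lem:opt} we may assume that $\Omega^*$ is nondegenerate and $s=1/2$. The solutions of $\mathcal LF=0$ are spanned by $\mu$ and $\mu\log\mu$. The only one with $F(1)=0$ and $F'(1)=1$ is $\mu\log\mu$. For this choice Theorem \ref{thm:hessN} gives $d^2\breve J_F\equiv0$, which proves sufficiency.

Conversely, assume (A2). A form $\int_\Gamma c|\nG\nu|^2d\sigma$ is bounded on $H^{1/2}$ only if $c=0$. Thus $z\,\mathcal LF(q/g)=0$ on $\Gamma_r$ for all $r$ near $r^*$. Take $r=r^*+\varepsilon v$ with $-Sv=\Lambda1$. By Lemma \ref{lem:opt}, $z=\varepsilon+O(\varepsilon^2)$ on $\Gamma_r$, so $z$ has no zeros there for small $\varepsilon\ne0$. By \eqref{lin},
\[
q/g=1+\varepsilon\,(\Lambda1)/g+O(\varepsilon^2),
\]
and $\Lambda1>0$ by Hopf's lemma. As $\varepsilon$ varies, the values of $q/g$ therefore fill a neighborhood of $1$. Hence $\mathcal LF=0$ near $1$.
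\end{proof}

\begin{Theorem}\label{thm:D}
The functional $\widetilde J_\psi$ is well-posed at $r^*$ if and only if $\Omega^*$ is nondegenerate and $\psi=0$ near $0$. In that case $s=1/2$.
\end{Theorem}
\begin{proof}
Again we may assume that $\Omega^*$ is nondegenerate and $s=1/2$.

\emph{Step 1: sufficiency.} If $\psi=0$, then $B$ does not depend on $N$, and the right side of \eqref{first} has order $0$. The map
\[
\{y\in H^2(\Omega):y|_\Sigma=0\}\ni y\mapsto(\Delta y,\,B_P\cdot\nabla y)\in L^2(\Omega)\times H^{1/2}(\Gamma)
\]
is continuous in $r$ and is an isomorphism at $r^*$. Hence $v\mapsto u'$ is bounded from $H^{1/2}$ to $H^2(\Omega)$, continuously in $r$. In particular $\nabla u'|_\Gamma$ has order $0$. Every term of $Q(\nabla u',\nG\nu)$ now contains a factor $\nabla u'$, so $d^2\widetilde J_0\equiv0$ by \eqref{reg}.

\emph{Step 2: oscillating directions.} Assume (A2), and let $r$ be smooth and near $r^*$. We shall show in this step and the next that
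\begin{equation}\label{null}
p\,\psi''(\theta)=0\quad\text{on }\Gamma .
\end{equation}
The state $u$ is smooth by elliptic regularity. The map $\Lambda_r$ is a classical pseudodifferential operator with principal symbol $|\xi|$ \cite[Chapter 7]{Ta}. So $L_r$ is elliptic, and by \eqref{first} the map $\nu\mapsto u'|_\Gamma$ is a classical pseudodifferential operator of order zero.

Fix $x_0\in\Gamma$ and a unit tangent vector $\tau$ with $-\nabla u=|\nabla u|(\cos\theta\,\bn+\sin\theta\,\tau)$ at $x_0$. Choose a smooth function $\ell$ with $\nG\ell(x_0)=\tau$, and a smooth real function $a$ supported in a neighborhood of $x_0$ where $\nG\ell\neq0$. Let $\nu=\lambda^{-1}a\sin(\lambda\ell)$ with $\lambda\to\infty$. To leading order, a pseudodifferential operator multiplies $a\exp(i\lambda\ell)$ by its principal symbol at $\lambda\nG\ell$. Therefore, with $\gamma=\lambda\ell$,
\[
\nG\nu=a\,\xi+O(\lambda^{-1}),\qquad \nabla u'=aW+O(\lambda^{-1}),
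\]
where
\[
\xi=\cos\gamma\,\nG\ell,\qquad W=\im\big(\zeta\mathrm e^{i\gamma}\big)|\nG\ell|\,\bn+\re\big(\zeta\mathrm e^{i\gamma}\big)\nG\ell .
\]
The smooth complex function $\zeta$ does not depend on $a$. By \eqref{first} it is determined by the requirement that $B_P\cdot W=B_N\cdot\xi$ for all $\gamma$.

Since $\|\nu\|_{H^{1/2}}\to0$, condition (A2) and Theorem \ref{thm:hessD} give in the limit
\[
\int_\Gamma a^2p\,\langle Q(W,\xi)\rangle\,d\sigma=0,
\]
where $\langle\cdot\rangle$ is the mean over $\gamma\in[0,2\pi]$. As $a$ is arbitrary, $p\langle Q(W,\xi)\rangle=0$ at $x_0$.

\emph{Step 3: the mean of $Q$.} At $x_0$ the vectors $P=\nabla u$, $W$ and $\xi$ lie in the plane spanned by $\bn$ and $\tau$. We identify this plane with $\mathbb C$ by $\bn=1$ and $\tau=i$. Then $\xi=i\cos\gamma$ and $W=i\bar\zeta\mathrm e^{-i\gamma}$. On this plane
\[
B(P,N)=\log|P|-\psi\big(\arg(-P)-\arg N\big).
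\]
Put $\omega=W/P$ and $\kappa=1+i\psi'(\theta)$. For $Y$ in the plane, $B_P\cdot Y=\re(\kappa Y/P)$. The relation $B_P\cdot W=B_N\cdot\xi$ reads $\re(\kappa\omega)=\psi'(\theta)\cos\gamma$ for all $\gamma$, and so
\[
\kappa\omega=\psi'(\theta)\,\mathrm e^{-i\gamma}.
\]
The first two terms of $Q$ add up to $2\cos\gamma\,B_P\cdot(-iW)$. Computing the third, we obtain
\[
Q(W,\xi)=2\cos\gamma\,\im(\kappa\omega)-\re(\kappa\omega^2)-\psi''(\theta)\,(\im\omega+\cos\gamma)^2 .
\]
The first two terms here have mean zero, and $\im\omega+\cos\gamma=\im(i\kappa^{-1}\mathrm e^{-i\gamma})$. Thus
\begin{equation}\label{meanQ}
\langle Q(W,\xi)\rangle=-\frac{\psi''(\theta)}{2(1+\psi'(\theta)^2)},
\end{equation}
which proves \eqref{null}.

\emph{Step 4: choice of the domain.} Let $\phi$ be smooth, positive and nonconstant on $\Gamma^*$. Take $r=r^*+\varepsilon v$ with $-Sv=\Lambda\phi$. By Lemma \ref{lem:opt}, $u=w=\varepsilon\phi+O(\varepsilon^2)$ in $C^{3,\alpha}(\Gamma)$. By \eqref{adj}, $p=-\varepsilon g\phi+o(\varepsilon)$. Fix a small $\varepsilon>0$, so that $p$ has no zeros and $u|_\Gamma$ is not constant.

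Then $\sin\theta=|\nG u|/|\nabla u|$ is not identically zero, but it vanishes at a maximum point of $u|_\Gamma$. As $\Gamma$ is connected, $\theta$ takes all values in some interval $[0,\theta_0]$ with $\theta_0>0$. By \eqref{null}, $\psi''=0$ on this interval. Since $\psi$ is even and $\psi(0)=0$, it vanishes on $[-\theta_0,\theta_0]$.
\end{proof}

\section{Error estimates in a $C^1$ neighborhood}

Definition \ref{def:wp} concerns only small $C^{3,\alpha}$ perturbations. In this section $r\in X$ is arbitrary, except that
\[
\delta:=\|\varrho\|_{C^1}\le\delta_0,\qquad\varrho:=r-r^*,
\]
with $\delta_0$ small. All constants are independent of $r$, so they do not involve the curvature of $\Gamma$. Since $\|T_r-\mathrm{id}\|_{C^1}\lesssim\delta$, the first order Sobolev, trace and Poincar\'e inequalities hold on $\Omega$ with uniform constants.

We extend $u^*$ and $A$ smoothly to $\mathbb R^n$, put $\beta=\nabla u^*$, and fix $m>n$. Note that $|\beta+g\bn|\lesssim\delta$ on $\Gamma$. The second estimate below is of the type proved in \cite{DoLi}. We include a short proof for our case.

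\begin{Lemma}\label{lem:lin}
Let $y\in H^2(\Omega)$ vanish on $\Sigma$. Then
\begin{equation}\label{L2}
\|y\|_{H^1(\Omega)}+\|\nabla y\|_{L^2(\Gamma)}\lesssim\|\Delta y\|_{L^2(\Omega)}+\|\dn y\|_{L^2(\Gamma)} .
\end{equation}
Moreover, $y\mapsto(\Delta y,\beta\cdot\nabla y)$ is an isomorphism from $\{y\in W^{2,m}(\Omega):y|_\Sigma=0\}$ onto $L^m(\Omega)\times W^{1-1/m,m}(\Gamma)$, and
\begin{equation}\label{Lm}
\|y\|_{W^{2,m}(\Omega)}\lesssim\|\Delta y\|_{L^m(\Omega)}+\|\beta\cdot\nabla y\|_{W^{1-1/m,m}(\Gamma)} .
\end{equation}
\end{Lemma}
\begin{proof}
The bound for $\|y\|_{H^1(\Omega)}$ is the energy estimate. Taking $Y=\chi e$ in \eqref{rellich} and using $e\cdot\bn\gtrsim1$, we get the rest of \eqref{L2}. By absorption, \eqref{L2} also holds with $\beta\cdot\nabla y$ in place of $\dn y$.

We use the $L^m$ Gaffney inequality on the fixed smooth domain $\Omega^*$. For a vector field $Z\in W^{1,m}(\Omega^*)$ whose tangential part vanishes on $\Sigma$,
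\[
\|Z\|_{W^{1,m}}\lesssim\|\dv Z\|_{L^m}+\|\curl Z\|_{L^m}+\|Z\cdot\bn\|_{W^{1-1/m,m}(\Gamma^*)}+\|Z\|_{L^2}.
\]
The version for fields with zero tangential or zero normal part, with $\|Z\|_{L^m}$ on the right, is in \cite{ISS}. The present one follows from it by a cutoff, a lifting of $Z\cdot\bn$ and interpolation.

Take $Z=(\nabla y)\circ T_r$. Then $|\dv Z-(\Delta y)\circ T_r|+|\curl Z|\lesssim\delta|DZ|$. On $\Gamma^*$,
\[
-gZ\cdot\bn=(\beta\cdot\nabla y)\circ T_r+(\beta-\beta\circ T_r)\cdot Z,\qquad\|\beta-\beta\circ T_r\|_{C^1}\lesssim\delta .
\]
We absorb the terms with a factor $\delta$ and bound $\|y\|_{H^1(\Omega)}$ by the oblique version of \eqref{L2}. This gives \eqref{Lm}. Surjectivity follows by the method of continuity along $r^*+t\varrho$, $0\le t\le1$, since for $t=0$ the condition on $\Gamma^*$ is a Neumann condition.
\end{proof}

\begin{Theorem}\label{thm:err}
Let $\Omega^*$ be nondegenerate. There are $\delta_0,\eta,C>0$ with the following property. For every $r\in X$ with $\|r-r^*\|_{C^1}\le\delta_0$, the problem
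\begin{equation}\label{backus}
-\Delta u=f\ \text{in }\Omega,\qquad|\nabla u|=g\ \text{on }\Gamma,\qquad u=h\ \text{on }\Sigma
\end{equation}
has exactly one solution $u\in H^2(\Omega)\cap C^1(\overline\Omega)$ with $|\nabla u+g\bn|\le\eta$ on $\Gamma$. It satisfies
\begin{equation}\label{twosided}
C^{-1}\|r-r^*\|_{H^s}\le\|u\|_{H^s(\Gamma)}\le C\|r-r^*\|_{H^s},\qquad0\le s\le1 .
\end{equation}
\end{Theorem}
\begin{proof}
\emph{Uniqueness.} The difference $y$ of two solutions $u_1,u_2$ is harmonic, and $(\nabla u_1+\nabla u_2)\cdot\nabla y=0$ on $\Gamma$. Hence $g|\dn y|\le\eta|\nabla y|$. For small $\eta$, \eqref{L2} gives $y=0$.

\emph{Existence.} Put $y=u-u^*$ and $E=f+\Delta u^*$. Then \eqref{backus} becomes
\begin{equation}\label{yeq}
-\Delta y=E\ \text{in }\Omega,\qquad 2\beta\cdot\nabla y=g^2-|\beta|^2-|\nabla y|^2\ \text{on }\Gamma,\qquad y=0\ \text{on }\Sigma .
\end{equation}
The function $E$ is smooth and vanishes in $\Omega^*$, so $|E|\lesssim\operatorname{dist}(\cdot,\Omega^*)^2$ in $\Omega$. Thus $\|E\|_{L^m(\Omega)}\lesssim\delta$ and $\|E\|_{L^2(\Omega)}\lesssim\delta\|\varrho\|_{L^2}$. The smooth function $g^2-|\beta|^2$ vanishes on $\Gamma^*$, so its $C^1(\Gamma)$ norm is $O(\delta)$.

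Since $W^{1,m}(\Omega)$ is an algebra, Lemma \ref{lem:lin} shows that freezing $|\nabla y|^2$ in \eqref{yeq} defines a contraction of a ball of radius $O(\delta)$ in $W^{2,m}(\Omega)$. Its fixed point solves \eqref{yeq} and satisfies $|\nabla y|\lesssim\delta$ in $\overline\Omega$. In particular $|\nabla u+g\bn|\le\eta$ if $\delta_0$ is small.

\emph{The upper bound.} On $\Gamma$ we have $u^*=-a\varrho$, where
\[
a(\hat x)=-\int_0^1\partial_eu^*\big((r^*+t\varrho)\hat x\big)\,dt .
\]
Both $a$ and $1/a$ are bounded in $C^1$. Hence
\begin{equation}\label{ustar}
\|u^*\|_{H^s(\Gamma)}\approx\|\varrho\|_{H^s},\qquad0\le s\le1 .
\end{equation}
By \eqref{A}, the function $g^2-|\beta|^2+2gAu^*$ vanishes on $\Gamma^*$ together with its gradient. The boundary condition in \eqref{yeq} therefore gives
\begin{equation}\label{yn}
\dn y=Au^*+R,\qquad|R|\lesssim\delta\,(|\nabla y|+|\varrho|)\quad\text{on }\Gamma .
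\end{equation}
We insert this in \eqref{L2} and absorb the term $\delta|\nabla y|$. The result is
\begin{equation}\label{gain}
\|y\|_{H^1(\Gamma)}\lesssim\|\varrho\|_{L^2},\qquad\|R\|_{L^2(\Gamma)}\lesssim\delta\|\varrho\|_{L^2}.
\end{equation}
Together with \eqref{ustar}, this proves the upper bound in \eqref{twosided}.

\emph{The lower bound.} Since $u^*=u-y$, \eqref{yn} is the Robin condition $\dn y+Ay=Au+R$. Its bilinear form is
\[
\int_\Omega\nabla y\cdot\nabla\phi\,dx+\int_\Gamma Ay\phi\,d\sigma .
\]
After pull-back it differs by $O(\delta)$ from the corresponding form on $\{\phi\in H^1(\Omega^*):\phi|_\Sigma=0\}$. The latter form is invertible by nondegeneracy and the Fredholm alternative. Therefore
\[
\|y\|_{L^2(\Gamma)}\lesssim\|y\|_{H^1(\Omega)}\lesssim\|u\|_{L^2(\Gamma)}+\delta\|\varrho\|_{L^2}.
\]
By \eqref{ustar} with $s=0$ and absorption, $\|\varrho\|_{L^2}\lesssim\|u\|_{L^2(\Gamma)}$. Finally, \eqref{ustar} and \eqref{gain} give
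\[
\|\varrho\|_{H^s}\lesssim\|u\|_{H^s(\Gamma)}+\|y\|_{H^1(\Gamma)}\lesssim\|u\|_{H^s(\Gamma)} .\qedhere
\]
\end{proof}

Inequality \eqref{twosided} is a two-sided a posteriori error estimate. Applying it to a minimizer and to a competitor gives C\'ea's lemma, with no inverse inequality for the trial space.

\begin{Corollary}\label{cor:cea}
In the setting of Theorem \ref{thm:err}, let $0\le s\le1$ and let $\mathcal V$ be any subset of $\{r\in X:\|r-r^*\|_{C^1}\le\delta_0\}$. If $r_{\mathcal V}$ minimizes $\|u\|_{H^s(\Gamma)}$ over $\mathcal V$, then
\[
\|r_{\mathcal V}-r^*\|_{H^s}\le C^2\inf_{r\in\mathcal V}\|r-r^*\|_{H^s}.
\]
\end{Corollary}

For the Neumann state no such estimate holds below $s=1$.

\begin{Theorem}\label{thm:false}
Let $\Omega^*$ be nondegenerate and $\delta_1>0$. There are $\bar r\ne r^*$ and $r_l\in X$ with $\|r_l-r^*\|_{C^1}\le\delta_1$ such that $r_l\to\bar r$ uniformly and the Neumann states $u_l$ on $\Omega_{r_l}$ satisfy
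\[
\|u_l\|_{H^s(\Gamma_{r_l})}\to0\qquad\text{for all }s<1 .
\]
In particular $J_2(r_l)\to0$ and $J_4(r_l)\to0$.
\end{Theorem}
\begin{proof}
By \eqref{lin}, the map $X\ni r\mapsto q/g\in C^{2,\alpha}$ has the invertible derivative $-g^{-1}S$ at $r^*$. So for small $\varepsilon>0$ there is $\bar r\neq r^*$ with $\|\bar r-r^*\|_X\lesssim\varepsilon^2$ whose Dirichlet state $\bar u$ has flux $\sqrt{1+\varepsilon^2}\,g$ on $\bar\Gamma=\Gamma_{\bar r}$.

Let $d_l$ be the geodesic distance on $\bar\Gamma$ to a finite $1/l$-net. Then $0\le d_l\le1/l$ and $|\nG d_l|=1$ almost everywhere. The map $x\mapsto x+\varepsilon d_l(x)\bn(x)$ on $\bar\Gamma$ is within $O(\varepsilon)$ of the identity in the Lipschitz norm. Its image is therefore a radial graph $\Gamma_{r_l}$ with $\|r_l-\bar r\|_{C^{0,1}}\lesssim\varepsilon$, and $r_l\to\bar r$ uniformly. Its Jacobian tends to $\sqrt{1+\varepsilon^2}$ in $L^\infty$. Hence the area densities of $\Gamma_{r_l}$ over $\Sp$ converge weak-$*$ in $L^\infty$ to $\sqrt{1+\varepsilon^2}$ times that of $\bar\Gamma$. Mollifying $r_l-\bar r$ at a sufficiently fine scale keeps these properties and gives $r_l\in X$. We fix $\varepsilon$ so small that $\|r_l-r^*\|_{C^1}\le\min(\delta_0,\delta_1)$.

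By \eqref{L2} applied to $u_l-u^*$, the states are bounded in $H^1(\Omega_{r_l})$ and in $H^1(\Gamma_{r_l})$. Extend them to a bounded sequence in $H^1(\mathbb R^n)$ and pass to a subsequence with weak limit $u_\infty$. Integration along rays gives
\[
\|u_l(r_l\hat x)-u_l(\bar r\hat x)\|_{L^2(\Sp)}\lesssim\|r_l-\bar r\|_{L^\infty}^{1/2}.
\]
The trace operator on $\bar\Gamma$ is compact, so $u_l(r_l\hat x)\to u_\infty(\bar r\hat x)$ in $L^2(\Sp)$. We pass to the limit in the weak formulation. For smooth $\phi$ vanishing on $\Sigma$,
\[
\int_{\Omega_{\bar r}}\nabla u_\infty\cdot\nabla\phi\,dx=\int_{\Omega_{\bar r}}f\phi\,dx-\sqrt{1+\varepsilon^2}\int_{\bar\Gamma}g\phi\,d\sigma ,
\]
and $u_\infty=h$ on $\Sigma$. Thus $u_\infty=\bar u$ in $\Omega_{\bar r}$, and this function vanishes on $\bar\Gamma$. So $\|u_l\|_{L^2(\Gamma_{r_l})}\to0$, and interpolation with the $H^1(\Gamma_{r_l})$ bound proves the claim. The last statement follows from $J_4(r_l)\lesssim\|u_l\|^2_{H^{1/2}(\Gamma_{r_l})}$.
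\end{proof}

\section{Motivations and discussions}

The following formal computation, which is not used in the proofs, explains the operator $\mathcal L$. Take $g=1$ and perturb a flat boundary by periodic ripples with small mean square slope $\varepsilon^2$. Let $\bar q$ be the size of the gradient far from the boundary. Per unit of flat area, and up to second order,
\[
\int d\sigma=1+\frac{\varepsilon^2}2,\qquad\int q\,d\sigma=\bar q,\qquad\int(q-\bar q)^2d\sigma=\bar q^{\,2}\varepsilon^2 .
\]
Taylor's formula then gives
\[
\int F(q)\,d\sigma=F(\bar q)+\frac{\varepsilon^2}2\,\mathcal LF(\bar q).
\]
Short ripples are almost invisible in the energy norm, but they shift the mean misfit by a multiple of their squared $H^1$ seminorm. This shift is the source of the lost half order, and it disappears when $\mathcal LF=0$. On the Dirichlet side, the condition $|\nabla u|=g$ does not contain the normal. The state then responds to the position of $\Gamma$ and not to its slope, as \eqref{gain} shows.

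The Kohn--Vogelius functional belongs to both families, which provides a check. For $F(\mu)=\mu-1$ we have $\mathcal LF=-1$, so Theorem \ref{thm:hessN} gives the leading term $-\int_\Gamma gz|\nG\nu|^2d\sigma$. For $\psi=-\log\cos\theta$ we have $\psi''=1+\psi'^2$ and $p=-gw$, so Theorem \ref{thm:hessD} and \eqref{meanQ} give the same coefficient.

Table \ref{tab} collects the results. Its last column records whether the functional controls the error on a $C^1$ neighborhood of $r^*$.

\begin{table}[h]
\centering
\caption{Tracking near a nondegenerate solution. A dash means that no claim is made.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
state condition on $\Gamma$& tracked quantity and norm& well-posed & error control\\ \hline
$u=0$& $q-g$ in $H^{-1/2}$& no& no\\
$u=0$& $q\log(q/g)$ in $H^{-1/2}$& yes& --\\
$u=0$& any other $gF(q/g)$ in $H^{-1/2}$& no& --\\ \hline
$-\dn u=g$& $u$ in $H^{1/2}$& no& no\\
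$|\nabla u|=g$& $u$ in $H^{1/2}$& yes& yes\\
any other $\psi$& $u$ in $H^{1/2}$& no& --\\ \hline
$-\dn u=g$& $u$ in $L^2$& no \cite{EH2}& no\\
$|\nabla u|=g$& $u$ in $L^2$& --& yes\\ \hline
\end{tabular}
\end{table}

All our results are local. For $L^2$ tracking with the state \eqref{backus} we have proved quadratic growth and quasi-optimality, but not (A2) with $s=0$. We have also not proved an analogue of Theorem \ref{thm:err} for the misfit $q\log(q/g)$. For $n\ge3$ the integral of $q\log q$ over a perturbed hyperplane can have a nonzero third order term \cite{Wo,LVV}, which suggests that such an analogue may depend on the dimension.

\begin{thebibliography}{99}

\bibitem{Ba} G.E. Backus, Application of a non-linear boundary-value problem for Laplace's equation to gravity and geomagnetic intensity surveys. Quart. J. Mech. Appl. Math., 21(1968), 195--221.

\bibitem{CFP} G.A. Chechkin, A. Friedman and A.L. Piatnitski, The boundary-value problem in domains with very rapidly oscillating boundary. J. Math. Anal. Appl., 231(1999), 213--234.

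\bibitem{DL} M. Dambrine and J. Lamboley, Stability in shape optimization with second variation. J. Differential Equations, 267(2019), 3009--3045.

\bibitem{DoLi} H. Dong and Z. Li, On the $W^2_p$ estimate for oblique derivative problem in Lipschitz domains. arXiv:1808.02124.

\bibitem{EH1} K. Eppler and H. Harbrecht, Tracking Neumann data for stationary free boundary problems. SIAM J. Control Optim., 48(2010), 2901--2916.

\bibitem{EH2} K. Eppler and H. Harbrecht, Tracking Dirichlet data in $L^2$ is an ill-posed problem. J. Optim. Theory Appl., 145(2010), 17--35.

\bibitem{EH3} K. Eppler and H. Harbrecht, Efficient treatment of stationary free boundary problems. Appl. Numer. Math., 56(2006), 1326--1339.

\bibitem{EH4} K. Eppler and H. Harbrecht, On a Kohn--Vogelius like formulation of free boundary problems. Comput. Optim. Appl., 52(2012), 69--85.

\bibitem{EHS} K. Eppler, H. Harbrecht and R. Schneider, On convergence in elliptic shape optimization. SIAM J. Control Optim., 46(2007), 61--83.

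\bibitem{GL} W. Gong and L. Liu, On the well-posedness of tracking Dirichlet data for Bernoulli free boundary problems. arXiv:2305.03060.

\bibitem{HM} H. Harbrecht and G. Mitrou, Improved trial methods for a class of generalized Bernoulli problems. J. Math. Anal. Appl., 420(2014), 177--194.

\bibitem{HO} A. Henrot and M. Onodera, Hyperbolic solutions to Bernoulli's free boundary problem. arXiv:1909.06606.

\bibitem{ISS} T. Iwaniec, C. Scott and B. Stroffolini, Nonlinear Hodge theory on manifolds with boundary. Ann. Mat. Pura Appl., 177(1999), 37--115.

\bibitem{LVV} J.L. Lewis, G.C. Verchota and A.L. Vogel, Wolff snowflakes. Pacific J. Math., 218(2005), 139--166.

\bibitem{Ra} J.F.T. Rabago, On the new coupled complex boundary method in shape optimization framework for solving stationary free boundary problems. arXiv:2205.12620.

\bibitem{RA} J.F.T. Rabago and H. Azegami, A second-order shape optimization algorithm for solving the exterior Bernoulli free boundary problem using a new boundary cost functional. Comput. Optim. Appl., 77(2020), 251--305.

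\bibitem{Si} L. Simon, Lectures on Geometric Measure Theory. Australian National University, Canberra, 1983.

\bibitem{Ta} M.E. Taylor, Partial Differential Equations II. Springer, New York, 1996.

\bibitem{Ti} T. Tiihonen, Shape optimization and trial methods for free boundary problems. RAIRO Mod\'el. Math. Anal. Num\'er., 31(1997), 805--825.

\bibitem{Wo} T.H. Wolff, Counterexamples with harmonic gradients in $\mathbb R^3$, in {\it Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton University Press, 321--384, 1995.

\end{thebibliography}
\end{document}
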